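\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbf 1}
\newcommand{\sN}{\mathsf N}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sE}{\mathsf E}
\newcommand{\sR}{\mathsf R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{standassum}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
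\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\allowdisplaybreaks

\begin{document}

\title{Robust Time-inconsistent Linear-Quadratic Games: Characterization, Short-Horizon Well-posedness, and a Mean-Variance Existence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust time-inconsistent linear-quadratic game of Han, Pun and Wong, in which an adversary distorts the reference measure by a bounded drift. We give conditions that are necessary and sufficient for the equilibrium inequalities to hold at almost every time, without any ordering of the terminal weights. We then prove that on short horizons, in any state dimension, there is exactly one equilibrium among all admissible open-loop pairs. This result assumes bounded parameters, a non-degenerate control weight, and a control-independent ambiguity penalty that is positive definite in the state and has a positive intercept. For the mean-variance problem with state-dependent ambiguity aversion and a deterministic risk premium bounded away from zero, we prove uniqueness and an exact existence criterion on every horizon. With constant parameters and zero interest, this problem has no equilibrium beyond a finite horizon. With positive interest and sufficiently strong ambiguity aversion, it has one on every horizon.
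\\[2ex]
\noindent\textbf{Keywords:} Robust stochastic controls, time inconsistency, stochastic differential game, uniqueness and non-existence of equilibria, robust mean-variance analysis
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 91A15, 49N90, 60H10, 91G10
\end{abstract}

\section{Introduction}

A decision-maker (DM) who distrusts her model may evaluate each policy against an adversary who distorts the model at a cost \cite{ahs03,m04}. If her objective is time-inconsistent (TIC), as in mean-variance (MV) portfolio selection, she also plays against her future selves \cite{Strotz1955,hjz12,bmz14}. Equilibria that account for both conflicts were introduced in \cite{p18,hpw21,hpw22,li2023}. They differ from the saddle points of a criterion fixed at time zero, which are studied for example in \cite{dl26}.

Han, Pun and Wong \cite{hpw} formulated the robust TIC linear-quadratic (LQ) problem as a stochastic differential game in which neither player moves first. Their main results, \cite[Theorems 3.1 and 3.2]{hpw}, are sufficient conditions for an open-loop equilibrium. The condition for the DM requires the terminal weights to satisfy $G\succeq\nu$, unless the state is absent from the diffusion. Equilibria are then constructed in two scalar examples, under hypotheses that are verified for short horizons. This leaves open whether the conditions are necessary, whether equilibria exist beyond the scalar examples, whether they are unique, and what happens on long horizons.

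More is known without ambiguity. Hu, Jin and Zhou \cite{hjz17} characterized open-loop equilibria, and proved uniqueness for a scalar state with deterministic coefficients and for an MV problem. Wang \cite{wang18,wang2020} identified a necessary second-order condition. In these works the equilibrium system is linear. Hamaguchi \cite{hama} solved nonlinear equilibrium systems on short horizons, when the coefficients are globally Lipschitz and the martingale integrands do not enter the forward equation. The robust game fits neither setting. The adversary's control multiplies the martingale integrands and is itself determined by them. This produces a multidimensional forward-backward system with quadratic growth, whose forward diffusion contains the integrands. Even purely backward quadratic systems may have no solution \cite{fdr11}.

We first compute the spike derivatives of the objective exactly. Theorem \ref{Thm:char} gives conditions that are necessary and sufficient for the equilibrium inequalities at almost every time, and it drops the assumption $G\succeq\nu$. We then solve these conditions. Theorem \ref{Thm:short} proves existence and uniqueness on short horizons in any dimension, with controlled diffusion, for bounded parameters, a non-degenerate control weight, and a non-degenerate control-independent penalty. Uniqueness holds among all admissible pairs, with no feedback form or common bound imposed. The one exception is the homogeneous model with the state in the diffusion, where we only consider pairs whose state does not hit zero.

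Mathematically, we use homogeneity to project the state onto the unit sphere and to normalize the adjoint processes. The quadratic terms can be absorbed as long as the normalized adjoint processes are small. The main step is to show that they are small for \emph{every} equilibrium, on an interval whose length does not depend on the size of the adversary's control.

The economic finding is that ambiguity can destroy equilibria. For the MV example of \cite{hpw} with state-dependent ambiguity aversion and a risk premium bounded away from zero, Theorem \ref{Thm:MV} gives uniqueness and an exact existence criterion on any horizon. Without ambiguity, this problem has an equilibrium on every horizon \cite{hjz12}. With ambiguity, constant parameters and zero interest, it has none on long horizons, whatever the two aversion parameters are. Hence the restriction on the horizon in Theorem \ref{Thm:short} cannot be removed. Non-existence also occurs in the numerical benchmark of \cite{hpw} when risk aversion is low.

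Section \ref{sec:form} sets up the game and Section \ref{sec:char} characterizes its equilibria. Section \ref{sec:well} contains the existence and uniqueness results. Section \ref{sec:vary} examines the role of the aversion parameters and of the horizon, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:form}

Let $W^\p$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\p)$, with completed natural filtration $\F=(\cF_t)_{t\in[0,T]}$. A prime denotes transposition, $|\cdot|$ is the Frobenius norm, and sums over $j$ run from $1$ to $d$. We write $L^p_{\cF_t}$ for the $\cF_t$-measurable variables in $L^p(\p)$, and $L^p_\F$ for the progressively measurable processes in $L^p(dt\otimes\p)$. Controls that agree $dt\otimes\p$-a.e.\ are identified.

\subsection{The Models and the Controls}

The DM chooses an $\R^l$-valued control $u$. The $\R^n$-valued state solves
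\begin{equation}\label{eq:state}
dX_s=(A_sX_s+B_s'u_s+b_s)ds+\sum_j(C^j_sX_s+D^j_su_s+\sigma^j_s)dW^\p_{js},\qquad X_0=x_0\in\R^n.
\end{equation}
The adversary chooses an $\R^d$-valued control $h$, which defines
\[
\frac{d\q}{d\p}=\exp\Big(\int_0^Th_s'dW^\p_s-\frac12\int_0^T|h_s|^2ds\Big),\qquad dW^\q_s=dW^\p_s-h_sds.
\]
Unless a superscript says otherwise, $\E_t=\E^\q[\,\cdot\,|\cF_t]$. At time $t$ the DM minimizes, and the adversary maximizes,
\begin{align}
J(t;u,h):={}&\E_t\Big[\int_t^Tf_sds+\frac12\ang{GX_T,X_T}\Big]-\frac12\ang{\nu\E_t[X_T],\E_t[X_T]}\nonumber\\
&-\ang{\mu_1X_t+\mu_2,\E_t[X_T]},\label{eq:obj}
\end{align}
where
\begin{align*}
f_s&:=\tfrac12\big(\ang{Q_sX_s,X_s}+\ang{R_su_s,u_s}-h_s'\Phi_sh_s\big),\qquad \Phi_s:=\mathrm{diag}(\Phi_{1s},\dots,\Phi_{ds}),\\
\Phi_{js}&:=\ang{\Xi_{1,j}X_s,X_s}+\ang{\Xi_{2,j}u_s,u_s}+\xi_{3,j}.
\end{align*}

\begin{standassum}
All parameters are deterministic. The functions $A,B,C^j,D^j,Q,R$ are bounded and measurable, $b,\sigma^j\in L^4(0,T;\R^n)$, and the other parameters are constant. The matrices $Q,R,G,\nu,\Xi_{1,j},\Xi_{2,j}$ are symmetric, with $\Xi_{1,j}\succeq0$, $\Xi_{2,j}\succeq0$ and $\xi_{3,j}\ge0$.
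\end{standassum}

A pair $(h,u)$ is \emph{admissible} if $h\in L^\infty_\F$ and $u\in L^4_\F$. For $\eta\in L^\infty_{\cF_t}$ and $v\in L^4_{\cF_t}$, put
\begin{align*}
\Delta^\eta_\varepsilon J(t)&:=J(t;u,h+\eta\id_{[t,t+\varepsilon)})-J(t;u,h),\\
\Delta^v_\varepsilon J(t)&:=J(t;u+v\id_{[t,t+\varepsilon)},h)-J(t;u,h).
\end{align*}
We use the versions that are continuous in $\varepsilon$; see \eqref{eq:exacth} and \eqref{eq:exactu}.

\begin{definition}\label{def:eq}
An admissible pair is an \emph{equilibrium} if, for every $t\in[0,T)$ and all such $\eta$ and $v$,
\begin{equation}\label{eq:def}
\limsup_{\varepsilon\downarrow0}\frac{\Delta^\eta_\varepsilon J(t)}{\varepsilon}\le0\le\liminf_{\varepsilon\downarrow0}\frac{\Delta^v_\varepsilon J(t)}{\varepsilon}\quad\text{a.s.}
\end{equation}
It is an \emph{a.e.\ equilibrium} if this holds for almost every $t$.
\end{definition}

\subsection{Comparison with the Earlier Formulation}

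The first notion in Definition \ref{def:eq} is that of \cite[Definition 2.4]{hpw}. There, moments are required uniformly over a family of measures containing $\p$, and $Q,R,G,\nu$ are positive semidefinite. We require moments only under $\p$, and impose no sign on these four weights.

The second notion is the one that matches conditions holding $dt\otimes\p$-a.e. The sufficiency theorems of \cite{hpw} are stated for every $t$, but their proofs do not discuss exceptional times, so we keep the two notions apart. We prove existence for the stronger notion, and uniqueness and non-existence for the weaker one.

\section{Necessary and Sufficient Conditions}\label{sec:char}

Fix an admissible pair $(h,u)$ and set
\[
\tilde A=A+\sum_jh_jC^j,\quad \tilde B=B+\sum_jh_j(D^j)',\quad \tilde Q=Q-\sum_jh_j^2\Xi_{1,j},\quad \tilde R=R-\sum_jh_j^2\Xi_{2,j}.
\]
We use five backward stochastic differential equations (BSDEs). None of them depends on the evaluation time.
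\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
dY&=Z\,dW^\q, & Y_T&=X_T,\\
dV&=-f\,ds+U'dW^\q, & V_T&=\tfrac12\ang{GX_T,X_T},\\
dp&=-\Big(\tilde A'p+\sum_j(C^j)'k^j+\tilde QX\Big)ds+\sum_jk^jdW^\q_j, & p_T&=GX_T,\\
d\Psi&=-\Big(\tilde A'\Psi+\sum_j(C^j)'\psi^j\Big)ds+\sum_j\psi^jdW^\q_j, & \Psi_T&=I,
\end{aligned}\right.
\end{equation}
and, with $P_T=G$,
\begin{equation}\label{eq:P}
dP=-\Big(\tilde A'P+P\tilde A+\tilde Q+\sum_j\big[(C^j)'PC^j+(C^j)'K^j+K^jC^j\big]\Big)ds+\sum_jK^jdW^\q_j.
\end{equation}
Written in terms of $W^\p$, these equations have Lipschitz drivers. Suppose that the terminal value of such an equation, and the time integral of the norm of its driver at zero, lie in $L^q(\p)$ with $q\ge2$. Then it has a unique solution $(y,z)$ with $\sup|y|+(\int_0^T|z|^2ds)^{1/2}\in L^q(\p)$; see \cite[Chapter 4]{zhang}. This applies with $q=2$ to $V$, with $q=4$ to $Y$ and $p$, and with every $q$ to $\Psi$ and $P$.

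Define
\begin{align*}
\lambda&:=\nu Y+\mu_1X+\mu_2, & \Theta&:=\tilde B\Psi+\sum_j(D^j)'\psi^j,\\
\Lambda^h&:=U-\Phi h-Z'\lambda, & \Lambda^u&:=\tilde Ru+\tilde Bp+\sum_j(D^j)'k^j-\Theta\lambda,
\end{align*}
and $\Sigma:=\tilde R+\sum_j(D^j)'PD^j$.

\begin{theorem}\label{Thm:char}
Let $(h,u)$ be admissible.
\begin{itemize}
\item[(1)] There is a null set of times outside which, for all $\eta\in L^\infty_{\cF_t}$ and $v\in L^4_{\cF_t}$, a.s.,
\[
\lim_{\varepsilon\downarrow0}\frac{\Delta^\eta_\varepsilon J(t)}{\varepsilon}=\ang{\Lambda^h_t,\eta}-\frac12\eta'\Phi_t\eta,\qquad
\lim_{\varepsilon\downarrow0}\frac{\Delta^v_\varepsilon J(t)}{\varepsilon}=\ang{\Lambda^u_t,v}+\frac12\ang{\Sigma_tv,v}.
\]
\item[(2)] The pair is an a.e.\ equilibrium if and only if
\begin{equation}\label{eq:cond}
\Lambda^h=0,\qquad\Lambda^u=0,\qquad\Sigma\succeq0,\qquad dt\otimes\p\text{-a.e.}
\end{equation}
\item[(3)] If \eqref{eq:cond} holds and $\operatorname*{ess\,sup}_{s\le T}(|Z_s|+|\Theta_s|)\in L^4(\p)$, then the pair is an equilibrium.
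\end{itemize}
\end{theorem}

In the notation of \cite{hpw}, we have $p^\zeta(s;t)=V_s-\ang{\lambda_t,Y_s}$ and $p^x(s;t)=\zeta(s;t)(p_s-\Psi_s\lambda_t)$. Thus the first-order conditions in \eqref{eq:cond} are those of \cite[Theorems 3.1 and 3.2]{hpw}, and they are necessary. The second-order condition in \cite[Theorem 3.2]{hpw} uses the terminal value $G-\nu$ in \eqref{eq:P}. For $\nu\succeq0$ this gives a smaller $P$, and hence a more restrictive condition. The terminal value $G$ was obtained in \cite[Corollary 3.3]{hpw} only for $C^j=0$. It is correct in general because the conditional mean of the perturbed state moves by $O(\varepsilon)$ at almost every time. A related estimate underlies the mean-field maximum principle of \cite{bdl11}.

\section{Well-posedness Results and Examples}\label{sec:well}

\subsection{Short horizons in any dimension}

We call the model \emph{homogeneous} if $b$, $\sigma^j$, $\mu_2$ and $\xi_{3,j}$ all vanish.

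\begin{theorem}\label{Thm:short}
Suppose that, for some $\kappa>0$ and all $j$ and $t$,
\[
\Xi_{2,j}=0,\qquad\Xi_{1,j}\succeq\kappa I,\qquad R_t+\sum_j(D^j_t)'GD^j_t\succeq\kappa I.
\]
Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $b$ and all $\sigma^j$ are bounded, and $\xi_{3,j}\ge\kappa$ for all $j$;
\item[(b)] the model is homogeneous and $x_0\ne0$.
\end{itemize}
There are $T_0,c>0$, depending only on $\kappa$, the dimensions and a bound on the parameters other than $x_0$, such that for $T\le T_0$ an equilibrium $(h^*,u^*)$ exists with $|h^*|\le c$ and $|u^*|\le c(1+|X^*|)$.

In case (a), and in case (b) with all $C^j=0$, it is the only a.e.\ equilibrium. In case (b) with general $C^j$, it is the only a.e.\ equilibrium whose state does not hit zero.
\end{theorem}

The existence proof uses the short-time contraction and the decoupling function of forward-backward SDE theory, as in \cite{delarue02}. Absorbing quadratic terms by smallness is a known device for quadratic BSDE systems \cite{tev08}. Here, however, smallness is not part of admissibility, and it has to be proved for an arbitrary equilibrium.

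\subsection{State-dependent ambiguity aversion}\label{sec:MV}

We turn to the MV problem of \cite[Section 5]{hpw}. Here $n=1$, $l=d$, $x_0\neq0$, and
\begin{equation}\label{eq:MV}
\begin{aligned}
dX_s&=(A_sX_s+B_s'u_s)ds+u_s'dW^\p_s,\\
J(t;u,h)&=\frac12\mathrm{Var}^\q_t[X_T]-\mu_1X_t\E_t[X_T]-\frac{\xi_1}2\E_t\Big[\int_t^T|h_s|^2X_s^2ds\Big].
\end{aligned}
\end{equation}
The function $A$ is the interest rate and $B$ is the risk premium. Large values of $\mu_1$ and $\xi_1$ mean low risk aversion and low ambiguity aversion, respectively. We assume
\begin{equation}\label{eq:MVass}
\mu_1>0,\qquad\xi_1>0,\qquad\inf_t|B_t|>0.
\end{equation}
Put $S_t=e^{\int_t^TA_sds}$, $\hat\mu_t=\mu_1/S_t$ and $\hat\xi_t=\xi_1/S_t^2$. Consider the ODE system
\begin{equation}\label{eq:ODE}
\left\{\begin{aligned}
-\dot N&=|B|^2(1-\rho)aN, & N_T&=1,\\
-\dot M&=|B|^2\big[(1-\rho)aM-\hat\xi\rho^2\big], & M_T&=1,\\
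-\dot L&=|B|^2\big[(2(1-\rho)a+a^2)L-\hat\xi\rho^2\big], & L_T&=1,
\end{aligned}\right.
\end{equation}
where
\[
m:=N-M+\hat\mu,\quad q:=N^2-L+\hat\mu N,\quad w:=\hat\xi M+mq,\quad a:=\frac{\hat\xi m}{w},\quad\rho:=\frac{mq}{w}.
\]
This is a reduced form of the six equations in \cite[Section 4.1]{hpw}. We call a solution \emph{regular} if $M>0$ and $w>0$. The right-hand side is locally Lipschitz on this set, so there is at most one regular solution.

\begin{theorem}\label{Thm:MV}
Consider \eqref{eq:MV} under \eqref{eq:MVass}, with any $T>0$. The following are equivalent:
\begin{itemize}
\item[(1)] an equilibrium exists;
\item[(2)] an a.e.\ equilibrium exists;
\item[(3)] the system \eqref{eq:ODE} has a regular solution on $[0,T]$, and
\begin{equation}\label{eq:budget}
\int_0^T\hat\xi_t\rho_t^2|B_t|^2dt\le1.
\end{equation}
\end{itemize}
In that case, $h^*=-\rho B$ and $u^*=aBX^*$ form the only a.e.\ equilibrium.
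\end{theorem}

Condition \eqref{eq:budget} has a simple meaning. A brief extra gamble raises the variance of terminal wealth, which hurts the DM. It also raises the expected penalty on all later distortions, which helps her. When the second effect dominates, she deviates.

\subsection{Control-dependent ambiguity aversion}

For the second example of \cite{hpw} we do not prove uniqueness, but Theorem \ref{Thm:char} still applies.

\begin{proposition}\label{Prop:ctrl}
In \eqref{eq:MV}, replace the penalty weight $\xi_1X^2$ by $\Phi_j=\xi_2lu_j^2$ with $\xi_2>0$. Every a.e.\ equilibrium satisfies $\xi_2lh_{j}^2\le S^2$ a.e., for all $j$. The pair $(h,u)=(-B,0)$ is an equilibrium if and only if $\xi_2lB_{j}^2\le S^2$ a.e., for all $j$.
\end{proposition}

For constant $B$, the candidate of \cite[Section 4.2]{hpw} is continuous with $h_{jT}=-1/(\xi_2lB_j)$. It is therefore not an equilibrium if $0<\xi_2lB_j^2<1$ for some $j$. In \cite{hpw} this range is excluded by a condition on a discriminant, and the proposition shows that the exclusion is necessary.

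\section{Varying the Aversions and the Horizon}\label{sec:vary}

Throughout this section we consider \eqref{eq:MV} under \eqref{eq:MVass}.

\subsection{Varying Risk and Ambiguity Aversion}

Let $\mathcal I:=\xi_1\int_0^T|B_t|^2e^{-2\int_t^TA_sds}dt$.

\begin{corollary}\label{Cor:twosided}
Suppose $\xi_1\le\mu_1^2$. If $\mathcal I\le1$, there is exactly one equilibrium. If $\mathcal I>(1+\xi_1/\mu_1^2)^2$, there is none.
\end{corollary}

Consequently, equilibria exist for all large $\mu_1$ if and only if $\mathcal I\le1$. The benchmark of \cite[Section 5.1]{hpw} has $A=0.02$, $B=0.375$, $T=1$ and $\xi_1=10$, so that $\mathcal I>1.378$. Since $(1+10/7.6^2)^2<1.377$, this model has no equilibrium for any $\mu_1\ge7.6$. The open-loop limit $(h^*,u^*)=(-B,0)$ as $\mu_1\to\infty$ in \cite[Corollary 5.1]{hpw} is derived from the first-order conditions alone. At these parameters it is not a limit of equilibria. We make no claim about the closed-loop statement of that corollary.

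\subsection{Varying the Horizon}

\begin{corollary}\label{Cor:horizon}
Let $A\ge0$ and $B\neq0$ be constant. There is $T^*\in(0,\infty]$ such that exactly one equilibrium exists for $T<T^*$ and none exists for $T>T^*$. Moreover,
\begin{itemize}
\item[(1)] $T^*=\infty$ if $\xi_1\le\min\{\mu_1^2,\,2A/|B|^2\}$;
\item[(2)] $T^*<\infty$ if $\xi_1>\mu_1^2$ or if $A=0$.
\end{itemize}
In particular, when $\mu_1^2|B|^2\le2A$, equilibria exist on all horizons if and only if $\xi_1\le\mu_1^2$.
\end{corollary}

A quadratic relation between $\xi_1$ and $\mu_1$ was proposed in \cite[Section 5.3]{hpw} as a plausible scaling for large $\mu_1$. The same scaling appears here as a threshold for existence.

\section{Conclusions}\label{sec:con}

The conditions \eqref{eq:cond} characterize the a.e.\ equilibria of the robust game. Under the assumptions of Theorem \ref{Thm:short} they have a unique solution on short horizons, and the MV example shows that they may have none on long horizons. We have not settled uniqueness for control-dependent penalties. Nor have we decided whether a homogeneous model with $C^j\ne0$ can have a second equilibrium whose state hits zero. All results concern bounded distortions $h$, as in \cite{hpw}.

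\appendix
\section{Proofs}\label{sec:app}

Densities generated by bounded drifts have all moments. Hence a variable in $L^q(\p)$ has moments of every order below $q$ under each measure used here. Together with the integrability stated after \eqref{eq:P}, this makes the stochastic integrals in the proof of Theorem \ref{Thm:char} true martingales. Conditional expectations are computed with regular conditional distributions of the Brownian path.

The first lemma is a variant of the stochastic Lebesgue differentiation theorem in \cite{hjz17}. Taking $h=0$ gives the case $\q=\p$.

\begin{lemma}\label{Lem:Leb}
Let $g$ be progressively measurable and in $L^q(dt\otimes\q)$ for some $q>1$. For a.e.\ $t$, we have $\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}|g_s-g_t|ds\to0$ a.s.\ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Extend $g$ by zero and let $g^\sharp_t=\sup_{\varepsilon>0}\varepsilon^{-1}\int_t^{t+\varepsilon}|g_s|ds$. The Hardy--Littlewood maximal inequality, applied to each path, gives $g^\sharp\in L^q(dt\otimes\q)$. So $g^\sharp_t+|g_t|$ is integrable for a.e.\ $t$. By the theorems of Lebesgue and Fubini, $\varepsilon^{-1}\int_t^{t+\varepsilon}|g_s-g_t|ds\to0$ a.s.\ for a.e.\ $t$. Conditional dominated convergence completes the proof.
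\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:char}]
We have $J=V_t-\frac12\ang{\nu Y_t,Y_t}-\ang{\mu_1X_t+\mu_2,Y_t}$. A perturbation that changes $V_t$ by $\delta V$ and $Y_t$ by $y$ therefore changes $J$ by $\delta V-\ang{\lambda_t,y}-\frac12\ang{\nu y,y}$.

\emph{Step 1: perturbation of $h$.} The state does not change. Under the perturbed measure, $W^\q$ has drift $\eta\id_{[t,t+\varepsilon)}$. For $s\in[t,t+\varepsilon]$, the density of this measure with respect to $\q$ on $\cF_s$ is
\[
\mathcal E_s=\exp\big(\eta'(W^\q_s-W^\q_t)-\tfrac12|\eta|^2(s-t)\big).
\]
On $[t,t+\varepsilon)$ the running cost changes by $-\eta'\Phi h-\frac12\eta'\Phi\eta$. Taking conditional expectations of the first two equations of \eqref{eq:adj} under the perturbed measure gives
\[
y=\E_t\int_t^{t+\varepsilon}\mathcal E_sZ_s\eta\,ds,\qquad
\delta V=\E_t\int_t^{t+\varepsilon}\mathcal E_s\big[\ang{U_s-\Phi_sh_s,\eta}-\tfrac12\eta'\Phi_s\eta\big]ds.
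\]
Hence
\begin{equation}\label{eq:exacth}
\Delta^\eta_\varepsilon J(t)=\E_t\int_t^{t+\varepsilon}\mathcal E_s\big[\ang{\Lambda^h_s+Z_s'(\lambda_s-\lambda_t),\eta}-\tfrac12\eta'\Phi_s\eta\big]ds-\tfrac12\ang{\nu y,y}.
\end{equation}

\emph{Step 2: perturbation of $u$.} The measure does not change. The state changes by $\chi$, where $\chi_t=0$ and
\[
d\chi=(\tilde A\chi+\tilde B'v\id_{[t,t+\varepsilon)})ds+\sum_j(C^j\chi+D^jv\id_{[t,t+\varepsilon)})dW^\q_j.
\]
Thus $\E_t\sup|\chi|^2\le c\varepsilon|v|^2$ for a constant $c$. Put $\Upsilon=\tilde BP+\sum_j(D^j)'(PC^j+K^j)$. It\^o's formula for $\Psi'\chi$, $\ang{p,\chi}$ and $\ang{P\chi,\chi}$ gives
\begin{align*}
y=\E_t[\chi_T]&=\E_t\int_t^{t+\varepsilon}\Theta'v\,ds,\\
\E_t\Big[\ang{GX_T,\chi_T}+\int_t^T\ang{\tilde QX,\chi}ds\Big]&=\E_t\int_t^{t+\varepsilon}\Big\langle\tilde Bp+\sum_j(D^j)'k^j,v\Big\rangle ds,\\
\E_t\Big[\ang{G\chi_T,\chi_T}+\int_t^T\ang{\tilde Q\chi,\chi}ds\Big]&=\E_t\int_t^{t+\varepsilon}\ang{(\Sigma-\tilde R)v+2\Upsilon\chi,v}ds.
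\end{align*}
The remaining part of $\delta V$ is $\E_t\int_t^{t+\varepsilon}\ang{\tilde R(u+v/2),v}ds$. Hence
\begin{equation}\label{eq:exactu}
\Delta^v_\varepsilon J(t)=\E_t\int_t^{t+\varepsilon}\big[\ang{\Lambda^u_s+\Theta_s(\lambda_s-\lambda_t)+\Upsilon_s\chi_s,v}+\tfrac12\ang{\Sigma_sv,v}\big]ds-\tfrac12\ang{\nu y,y}.
\end{equation}
By the Cauchy--Schwarz inequality, the term containing $\Upsilon$ is bounded by $c\varepsilon|v|^2(\E_t\int_t^{t+\varepsilon}|\Upsilon|^2ds)^{1/2}$. It is therefore $o(\varepsilon)$ a.s., for every $t$.

\emph{Step 3: the limits.} The processes $U-\Phi h$, $\Phi$, $Z$, $\Lambda^u+\Theta\lambda$, $\Theta$ and $\Sigma$ lie in $L^{3/2}(dt\otimes\q)$. For each such process $g$, apply Lemma \ref{Lem:Leb} to $g$ and to $|g|^{5/4}$. Take $t$ outside the resulting null set, which does not depend on $\eta$ or $v$. Since $\E_t|\mathcal E_s-1|^5\le c\varepsilon^{5/2}$ on $[t,t+\varepsilon]$, H\"older's inequality gives
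\[
\frac1\varepsilon\E_t\int_t^{t+\varepsilon}|\mathcal E_s-1||g_s|ds\le c\sqrt\varepsilon\Big(\frac1\varepsilon\E_t\int_t^{t+\varepsilon}|g_s|^{5/4}ds\Big)^{4/5}\to0.
\]
In particular, $y=O(\varepsilon)$ in both steps. Dividing \eqref{eq:exacth} and \eqref{eq:exactu} by $\varepsilon$ proves (1).

Since $\Phi\succeq0$, part (1) shows that \eqref{eq:cond} implies \eqref{eq:def} for a.e.\ $t$. Conversely, apply \eqref{eq:def} to constant rational $\eta$ and $v$. For a.e.\ $t$, a.s., the first polynomial in (1) is non-positive on $\R^d$ and the second is non-negative on $\R^l$. This gives \eqref{eq:cond} and proves (2).

Under the hypothesis of (3), $y=O(\varepsilon)$ at every $t$. The process $\lambda$ is continuous, with $\sup|\lambda|\in L^4(\p)$. By dominated convergence, the terms containing $\lambda_s-\lambda_t$ are $o(\varepsilon)$ at every $t$. By \eqref{eq:cond}, the terms containing $\Lambda^h$ and $\Lambda^u$ vanish, and those containing $\Phi$ and $\Sigma$ have the required signs.
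\end{proof}

Theorems \ref{Thm:short} and \ref{Thm:MV} both rest on a local result with general terminal data. Consider a homogeneous model with $\Xi_{2,j}=0$. A \emph{datum} is a quadruple $\mathsf d=(\sN,\sL,\sM,\sS)$ of constant $n\times n$ matrices, with $\sL$ symmetric.

Let $t_0<t_1$ and $x\in L^4_{\cF_{t_0}}$. A \emph{local solution} is an admissible pair on $[t_0,t_1]$, with $X_{t_0}=x$, such that $\Lambda^h=0$ and $\Lambda^u=0$ a.e.\ when \eqref{eq:adj} is solved with the terminal values
\begin{equation}\label{eq:datum}
(Y,V,p,\Psi)=\big(\sN X,\ \tfrac12\ang{\sL X,X},\ \sM X,\ \sS\big)\quad\text{at time }t_1.
\end{equation}
Set
\[
\Delta=\sM-\sS(\nu\sN+\mu_1),\qquad\sE=\sL-\sN'(\nu\sN+\mu_1),\qquad\sR_t=R_t+\sum_j(D^j_t)'\sM D^j_t.
\]
For a unit vector $e\in\R^n$, define a linear map on $\R^l\times\R^d$ by
\[
\mathcal M_{t,e}(\alpha,h)=\Big(\sR_t\alpha+\sum_jh_j(D^j_t)'\Delta e,\ \big(\ang{\Xi_{1,j}e,e}h_j-\ang{\sE e,D^j_t\alpha}\big)_{j\le d}\Big).
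\]
The datum is \emph{$\Gamma$-regular} if $|\mathsf d|$, $|\sR_t^{-1}|$ and $|\mathcal M_{t,e}^{-1}|$ are at most $\Gamma$ for all $t$ and $e$.

\begin{lemma}\label{Lem:local}
There are $\delta_0,c>0$, depending only on $\Gamma$, the dimensions and a bound on the parameters, such that the following holds for every $\Gamma$-regular datum whenever $t_1-t_0\le\delta_0$.
\begin{itemize}
\item[(1)] For each deterministic $x\ne0$ there is a local solution whose state has no zero, with $|h|+|\Theta|\le c$ and $|u|+|Z|\le c|X|$.
\item[(2)] Suppose that all $C^j=0$, or consider only local solutions whose state has no zero. On $\{x=0\}$, the processes $X,u,Y,V,p$ of any local solution vanish. On $\{x\ne0\}$, its state has no zero, and any two local solutions starting from $x$ agree, together with their processes $X,Y,V,p,\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants $c$ have the dependence stated in the lemma and may change from line to line. We take $\delta_0\le1$ and decrease it finitely many times. Write
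\[
\bar Y=Y-\sN X,\qquad\bar V=V-\tfrac12\ang{\sL X,X},\qquad\bar p=p-\sM X,\qquad\bar\Psi=\Psi-\sS.
\]

\emph{Step 1: normalization.} As long as $X\ne0$, put
\[
e=\frac X{|X|},\qquad\alpha=\frac u{|X|},\qquad\theta=(\theta^1,\dots,\theta^4)=\Big(\frac{\bar Y}{|X|},\frac{\bar V}{|X|^2},\frac{\bar p}{|X|},\bar\Psi\Big),\qquad\varsigma^j=C^je+D^j\alpha.
\]
Let $\vartheta^{i,j}$ be the coefficient of $dW^\p_j$ in $d\theta^i$, and let $Z^j$ be the $j$th column of $Z$. It\^o's formula gives
\begin{equation}\label{eq:norm}
\begin{aligned}
Z^j/|X|&=\sN\varsigma^j+\vartheta^{1,j}+\ang{e,\varsigma^j}\theta^1, & U_j/|X|^2&=\ang{\sL e,\varsigma^j}+\vartheta^{2,j}+2\ang{e,\varsigma^j}\theta^2,\\
k^j/|X|&=\sM\varsigma^j+\vartheta^{3,j}+\ang{e,\varsigma^j}\theta^3, & \psi^j&=\vartheta^{4,j}.
\end{aligned}
\end{equation}
Also $\lambda/|X|=(\nu\sN+\mu_1)e+\nu\theta^1$.

Substitute these expressions into $\Lambda^u/|X|=0$ and $-\Lambda^h/|X|^2=0$. Since $\Xi_{2,j}=0$, the result is a linear system for $(\alpha,h)$. Its matrix does not involve $\vartheta$ and equals $\mathcal M_{t,e}$ at $\theta=0$. Its right-hand side is affine in $\vartheta$. All coefficients are polynomials in $(e,\theta)$, uniformly bounded in $t$. Hence there is $r_0\in(0,1]$ such that, for $|\theta|\le r_0$, the two first-order conditions are equivalent to
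\begin{equation}\label{eq:feedback}
(\alpha,h)=(\hat\alpha,\hat h)(t,e,\theta,\vartheta).
\end{equation}
Here $(\hat\alpha,\hat h)$ is affine in $\vartheta$, with coefficients that are bounded and Lipschitz in $(e,\theta)$.

Under $\p$, the drifts in \eqref{eq:state} and \eqref{eq:adj} have degree at most two in $(u,h,Z,U,k,\psi)$ jointly, and the diffusion coefficients have degree at most one. By homogeneity, It\^o's formula and \eqref{eq:feedback}, we obtain a closed system
\begin{equation}\label{eq:FB}
\begin{aligned}
de&=\beta(t,e,\theta,\vartheta)dt+\gamma(t,e,\theta,\vartheta)dW^\p,\\
d\theta&=g(t,e,\theta,\vartheta)dt+\vartheta\,dW^\p,\qquad\theta_{t_1}=0.
\end{aligned}
\end{equation}
The function $\gamma$ is affine in $\vartheta$, and $\beta$ and $g$ have degree at most two in $\vartheta$. Their coefficients are bounded and Lipschitz on $\{|e|=1,\ |\theta|\le r_0\}$, uniformly in $t$.

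Take two arguments $(e,\theta,\vartheta)$ and $(e^0,\theta^0,\vartheta^0)$ in this domain, with $|\vartheta^0|\le1$. Mark differences by a check, and let $\mathcal D=|\check e|+|\check\theta|+|\check\vartheta|$. Changing first $\vartheta$ and then $(e,\theta)$, we find a constant $c_0$ such that
\begin{equation}\label{eq:struct}
|g|\le c_0(1+|\vartheta|^2),\qquad|\check\gamma|\le c_0\mathcal D,\qquad|\check\beta|+|\check g|\le c_0(\mathcal D+|\check\vartheta|^2).
\end{equation}
Fix $r\in(0,r_0]$ with $16c_0r\le1$.

\emph{Step 2: existence.} In $\beta,\gamma,g$, replace $\theta$ and $\vartheta$ by their projections onto the balls of radii $r$ and $1$. Extend the coefficients to $e\in\R^n$ by evaluating them at $e/|e|$ and multiplying by $(1-2\big||e|-1\big|)^+$. The new coefficients are bounded and globally Lipschitz.

Given $e_{t_0}\in L^2_{\cF_{t_0}}$ and $(\theta,\vartheta)\in L^2_\F$, solve the forward equation for $e$. Then define $(\theta^+,\vartheta^+)$ by $d\theta^+=g(t,e,\theta,\vartheta)dt+\vartheta^+dW^\p$ and $\theta^+_{t_1}=0$. Let $\|\cdot\|$ be the norm of $L^2_\F$ on $[t_0,t_1]$. For two inputs, the usual estimates give
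\begin{align*}
\E^\p\sup|\check e|^2&\le c\big(\E^\p|\check e_{t_0}|^2+\|(\check\theta,\check\vartheta)\|^2\big),\\
\E^\p\sup|\check\theta^+|^2+\|\check\vartheta^+\|^2&\le c\,\E^\p\Big(\int_{t_0}^{t_1}|\check g|ds\Big)^2\le c\delta_0\big(\E^\p|\check e_{t_0}|^2+\|(\check\theta,\check\vartheta)\|^2\big).
\end{align*}
For small $\delta_0$ the map is a contraction, so the truncated system has a unique solution. Since $g$ is bounded, $|\theta|\le c\delta_0$.

Let $\phi(t,y)$ be the value of $\theta_t$ when the system starts from $y\in\R^n$ at time $t$. It is deterministic, and the estimates show that it is $c\sqrt{\delta_0}$-Lipschitz in $y$. Uniqueness, and approximation of $e_t$ by simple random variables, give $\theta_t=\phi(t,e_t)$.

Let $\omega_\varepsilon=W^\p_{j,t+\varepsilon}-W^\p_{jt}$. Since $\beta$ and $\gamma$ are bounded,
\[
\big|\E^\p_t[\theta_{t+\varepsilon}\omega_\varepsilon]\big|=\big|\E^\p_t\big[(\phi(t+\varepsilon,e_{t+\varepsilon})-\phi(t+\varepsilon,e_t))\omega_\varepsilon\big]\big|\le c\sqrt{\delta_0}\,\varepsilon.
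\]
On the other hand, $\E^\p_t[\theta_{t+\varepsilon}\omega_\varepsilon]=\E^\p_t\int_t^{t+\varepsilon}\vartheta^{\cdot,j}_sds+O(\varepsilon^{3/2})$. Lemma \ref{Lem:Leb} yields $|\vartheta|\le c\sqrt{\delta_0}$. For small $\delta_0$ we thus have $|\theta|\le r$ and $|\vartheta|\le1$, and the projections are inactive.

Now let $|e_{t_0}|=1$. Solve \eqref{eq:state} from a constant positive multiple of $e_{t_0}$, with $u=|X|\hat\alpha(t,X/|X|,\theta,\vartheta)$. The coefficients are Lipschitz in $X$ and bounded by $c|X|$. So $X$ has all moments and no zero. The process $X/|X|$ solves the same Lipschitz forward equation as $e$, and hence equals $e$. Therefore $(e,\theta,\vartheta)$ solves \eqref{eq:FB} itself. Reversing the change of variables gives a local solution, and \eqref{eq:norm} and \eqref{eq:feedback} give the bounds in (1).

\emph{Step 3: an estimate for an arbitrary local solution.} Let $H=\|h\|_\infty$. Constants $c_H$ may depend on $H$, whereas constants $c$ may not. Say that $\cP(\varrho)$ holds at time $t$ if, a.s.,
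\[
|\bar Y_t|\le\varrho|X_t|,\qquad|\bar V_t|\le\varrho|X_t|^2,\qquad|\bar p_t|\le\varrho|X_t|,\qquad|\bar\Psi_t|\le\varrho.
\]
We claim that there are $r_1\in(0,r/2]$, independent of $H$, and $\delta=\delta(H)\in(0,1]$ with the following property. If $\cP(r_1)$ holds at $t_2\le t_1$, then $\cP(r/2)$ holds at each $t\in[t_0\vee(t_2-\delta),t_2]$.

We work under $\q$. Suprema and integrals are over $[t,t_2]$. Put $\bar k^j=k^j-\sM(C^jX+D^ju)$ and
\[
\cX=\E_t\sup|X|^2,\qquad\cU=\E_t\int|u|^2ds,\qquad\cY=\E_t\Big[\sup(|\bar Y|^2+|\bar p|^2)+\int|\bar k|^2ds\Big].
\]
These variables are finite a.s. Given $r_1$, we choose $\delta$ so that $c_H\delta\le r_1^2$ for each of the finitely many constants $c_H$ below. If $dy=\varphi\,ds+z\,dW^\q$ with square-integrable data, then Doob's inequality and the It\^o isometry give
\begin{equation}\label{eq:basic}
\E_t\Big[\sup|y|^2+\int|z|^2ds\Big]\le c\,\E_t\Big[|y_{t_2}|^2+\delta\int|\varphi|^2ds\Big].
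\end{equation}

The state equation gives $\cX\le c(|X_t|^2+\cU)+c_H\delta(\cX+\cU)$. The drifts of $\bar Y$ and $\bar p$ are bounded by $c_H(|X|+|u|+|\bar p|+|\bar k|)$. With \eqref{eq:basic} and $\cP(r_1)$ at $t_2$, we get
\begin{equation}\label{eq:XY}
\cX\le c(|X_t|^2+\cU),\qquad\cY\le cr_1^2(\cX+\cU+\cY).
\end{equation}
The drift of $\bar\Psi$ is bounded by $c_H(1+|\bar\Psi|+|\psi|)$. Apply \eqref{eq:basic} from any $s\in[t,t_2]$ and absorb the terms in $\bar\Psi$ and $\psi$. This gives
\begin{equation}\label{eq:psi}
|\bar\Psi_s|^2+\E_s\int_s^{t_2}|\psi_\tau|^2d\tau\le cr_1^2.
\end{equation}
Let $\ell_s=\sup_{[t,s]}|\lambda|^2$, which is continuous, adapted and increasing. Integration by parts, optional projection and \eqref{eq:psi} give
\[
\E_t\int|\psi|^2|\lambda|^2ds\le\E_t\Big[\ell_t\int|\psi|^2ds+\int\Big(\int_s^{t_2}|\psi_\tau|^2d\tau\Big)d\ell_s\Big]\le cr_1^2\,\E_t[\ell_{t_2}]\le cr_1^2(\cX+\cY).
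\]
The condition $\Lambda^u=0$ reads
\[
\sR u=-\tilde B(p-\Psi\lambda)-\sum_j(D^j)'\big(\sM C^jX+\bar k^j-\psi^j\lambda\big).
\]
Only the first term on the right contains $h$, and it is bounded by $c_H(|X|+|\bar Y|+|\bar p|)$. Hence
\[
\cU\le c\cY+(cr_1^2+c_H\delta)(\cX+\cY)\le c\cY+cr_1^2\cX.
\]
Together with \eqref{eq:XY}, this gives $\cU+\cY\le cr_1^2(|X_t|^2+\cU+\cY)$. For $r_1$ small, independently of $H$, we conclude that
\begin{equation}\label{eq:apriori}
\cU+\cY\le cr_1^2|X_t|^2,\qquad\cX\le c|X_t|^2.
\end{equation}
Finally, the drift of $\bar V$ is bounded by $c_H|X|^2+c|u|^2$. Therefore
\[
|\bar V_t|\le r_1\cX+c_H\delta\cX+c\,\cU\le cr_1|X_t|^2.
\]
So $\cP(cr_1)$ holds at $t$. Choosing $r_1$ with $cr_1\le r/2$ proves the claim.

\emph{Step 4: removing the dependence on $H$.} We show that, for small $\delta_0$ and under the hypothesis of (2), $\cP(r/2)$ on $[t,t_1]$ implies $\cP(r_1)$ at $t$.

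Work first on $\{X_t\ne0\}$. Let $\tau$ be the first zero of $X$ after $t$, or $t_1$ if there is none. By path continuity, $|\theta|\le r$ on $[t,\tau)$, so \eqref{eq:FB} holds there. By \eqref{eq:struct}, the $\p$-drift of $|\theta|^2$ satisfies
\begin{equation}\label{eq:drift}
|\vartheta|^2+2\ang{\theta,g}\ge\tfrac12|\vartheta|^2-1.
\end{equation}
Localization gives $\E^\p_t\int_t^\tau|\vartheta|^2ds\le2(r^2+\delta_0)$. By \eqref{eq:feedback}, $\int_t^\tau|\alpha|^2ds<\infty$ a.s. The drift and the squared diffusion coefficient of $\log|X|$ are bounded by $c(1+|\alpha|^2)$. So $\log|X|$ has a finite limit at $\tau$, and $X$ has no zero on $[t,t_1]$. Now \eqref{eq:drift} and $\theta_{t_1}=0$ give $|\theta_t|^2\le\delta_0\le r_1^2$.

The event $\{X_t=0\}$ has to be considered only when all $C^j=0$. On this event, $\cP(r/2)$ gives $\bar Y_t=\bar p_t=0$ and $\bar V_t=0$. Moreover, $\Psi$ is deterministic and solves $\dot\Psi=-A'\Psi$, so $|\bar\Psi_t|\le c\delta_0\le r_1$. This proves the implication, and the required size of $\delta_0$ does not depend on $H$.

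By \eqref{eq:datum}, $\cP(r_1)$ holds at $t_1$. Alternate Step 3 with the implication just proved. After finitely many steps of length $\delta(H)$, we obtain $\cP(r/2)$ on all of $[t_0,t_1]$.

On $\{x=0\}$, applying \eqref{eq:apriori} on the successive subintervals shows that $X$ and $u$ vanish. By $\cP(r/2)$, so do $Y$, $V$ and $p$. On $\{x\ne0\}$, the state has no zero, and $(e,\theta,\vartheta)$ solves \eqref{eq:FB} with $|\theta|\le r$ and $\vartheta$ square-integrable.

\emph{Step 5: uniqueness.} Let $(e^0,\theta^0,\vartheta^0)$ be the solution from Step 2 that starts from $x/|x|$ on $\{x\neq0\}$, and from a fixed unit vector elsewhere. In this step, $\E$ is the $\p$-expectation restricted to $\{x\ne0\}\in\cF_{t_0}$. We use It\^o's formula and \eqref{eq:struct}, together with $|\check e|\le2$, $|\check\theta|\le2r$ and $4c_0r\le1/4$. This gives
\begin{align*}
\E|\check e_s|^2&\le c\,\E\int_{t_0}^{t_1}\big(|\check e|^2+|\check\theta|^2+|\check\vartheta|^2\big)dt,\\
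\E|\check\theta_s|^2+\E\int_s^{t_1}|\check\vartheta|^2dt&\le\frac12\E\int_s^{t_1}|\check\vartheta|^2dt+c\,\E\int_s^{t_1}\big(|\check e|^2+|\check\theta|^2\big)dt.
\end{align*}
Put $\iota_1=\sup_s\E|\check e_s|^2$ and $\iota_2=\sup_s\E|\check\theta_s|^2+\E\int_{t_0}^{t_1}|\check\vartheta|^2dt$. Both are finite, and
\[
\iota_1\le c(\delta_0\iota_1+\iota_2),\qquad\iota_2\le c\delta_0(\iota_1+\iota_2).
\]
For small $\delta_0$, both vanish. Thus $x$ determines $(e,\theta,\vartheta)$, and by \eqref{eq:feedback} it determines $(\alpha,h)$. Given these processes, $|X|$ solves a linear SDE with initial value $|x|$, so it is determined as well. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:short}]
In case (a), replace $X$ by $(X,1)\in\R^{n+1}$, and replace $A$, $C^j$, $\mu_1$, $\Xi_{1,j}$ by
\[
\begin{pmatrix}A&b\\0&0\end{pmatrix},\qquad\begin{pmatrix}C^j&\sigma^j\\0&0\end{pmatrix},\qquad\begin{pmatrix}\mu_1&\mu_2\\0&0\end{pmatrix},\qquad\begin{pmatrix}\Xi_{1,j}&0\\0&\xi_{3,j}\end{pmatrix}.
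\]
Extend $B,D^j,Q,G,\nu$ by zeros. The objective is unchanged. The new model satisfies (b) with the same $\kappa$, and none of its states has a zero. It therefore suffices to treat (b).

At $t_1=T$ the datum is $(I,G,G,I)$, for which $\Delta=\sE=G-\nu-\mu_1$. The mixed terms cancel in
\[
\ang{\mathcal M_{t,e}(\alpha,h),(\alpha,h)}=\ang{\sR_t\alpha,\alpha}+\sum_j\ang{\Xi_{1,j}e,e}h_j^2\ge\kappa(|\alpha|^2+|h|^2).
\]
So the datum is $\Gamma$-regular, with $\Gamma$ depending only on the quantities named in the theorem.

For $T\le\delta_0$, Lemma \ref{Lem:local}(1) gives an admissible pair with $\Lambda^h=0$, $\Lambda^u=0$ and $|h|\le c$. The process $P-G$ vanishes at $T$, and its drift is bounded by $c(1+|P-G|+|K|)$. By \eqref{eq:basic}, $|P-G|\le cT$ for small $T$. Hence $\Sigma\succeq(\kappa-cT)I\succeq0$ for $T\le T_0$. Theorem \ref{Thm:char}(3) shows that the pair is an equilibrium.

By Theorem \ref{Thm:char}(2), every a.e.\ equilibrium is a local solution on $[0,T]$. Lemma \ref{Lem:local}(2) gives the uniqueness statements.
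\end{proof}

For the MV problem, let $\cT\subset[0,T]$ be the maximal interval containing $T$ on which \eqref{eq:ODE} has a regular solution. It has positive length, because $M_T=1$ and $w_T=\xi_1+\mu_1^2>0$. On $\cT$, put $\Pi_t=1-\int_t^T\hat\xi\rho^2|B|^2ds$, and note the identities
\begin{equation}\label{eq:ident}
1-\rho=\hat\xi M/w,\qquad Ma=(1-\rho)m,\qquad\hat\xi\rho=qa.
\end{equation}

\begin{lemma}\label{Lem:ODE}
On $\cT$ we have $m\ge\hat\mu$, $a>0$ and $\rho<1$. The functions $N-1$ and $N-M$ are non-increasing in $t$, and positive for $t<T$. If $\rho$ is bounded and $\Pi\ge0$ on $\cT$, then $\cT=[0,T]$.
\end{lemma}

\begin{proof}
The function $N-M$ vanishes at $T$ and solves
\[
-\tfrac d{dt}(N-M)=|B|^2\big[(1-\rho)a(N-M)+\hat\xi\rho^2\big].
\]
So $N\ge M$, and then $m\ge\hat\mu$ and $a>0$. By \eqref{eq:ident}, $\rho<1$. The monotonicity follows from the equations, and positivity follows from $\rho_T>0$ and $\inf|B|>0$.

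Next,
\[
\frac{M_t}{N_t}=1-\int_t^T\frac{\hat\xi\rho^2|B|^2}{N}ds=\Pi_t+\int_t^T\hat\xi\rho^2|B|^2\Big(1-\frac1N\Big)ds.
\]
The last integral is non-increasing in $t$ and positive for $t<T$, while $M/N$ is close to $1$ near $T$. If $\Pi\ge0$, it follows that $M/N$ is bounded away from zero on $\cT$.

If $\rho$ is also bounded, then so is $a=(1-\rho)m/M$, because $m\le N+\hat\mu$ and $N\ge1$. Thus \eqref{eq:ODE} is a linear system with bounded coefficients, and its solution has a limit at the left endpoint of $\cT$. Both $M$ and $w=\hat\xi M/(1-\rho)$ stay away from zero. Maximality forces $\cT=[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:MV}]
For every admissible pair in this model, $\Psi=S$, $\psi=0$ and $\Sigma=PI$, with
\begin{equation}\label{eq:PMV}
P_t=S_t^2\Big(1-\E_t\int_t^T\hat\xi_s|h_s|^2ds\Big).
\end{equation}
For $t\in\cT$, define the datum $\mathsf d_t=(S_tN_t,\,S_t^2L_t,\,S_t^2M_t,\,S_t)$. It has $\Delta=-S^2m$, $\sE=-S^2q$ and $\sR=S^2MI$. The map $\mathcal M$ splits into $d$ blocks of size two, each with determinant $\xi_1\sM+\Delta\sE=S^4w$. So on each compact subset of $\cT$, the data are $\Gamma$-regular for a common $\Gamma$.

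\emph{Step 1: the candidate.} On $[t_0,t_1]\subset\cT$, take $h=-\rho B$ and $u=aBX$, starting from any $x\in L^4_{\cF_{t_0}}$. Then
\[
dX=\big(A+(1-\rho)a|B|^2\big)Xds+aXB'dW^\q.
\]
By It\^o's formula and \eqref{eq:ODE}, the processes
\begin{equation}\label{eq:ansatz}
Y=SNX,\qquad V=\tfrac12S^2LX^2,\qquad p=S^2MX
\end{equation}
solve \eqref{eq:adj} with the datum $\mathsf d_{t_1}$. By \eqref{eq:ident},
\[
\Lambda^u=S^2X\big(Ma-(1-\rho)m\big)B=0,\qquad\Lambda^h=S^2X^2(\hat\xi\rho-qa)B=0.
\]
So the candidate is a local solution. Under (3), take $[t_0,t_1]=[0,T]$. Then $P=S^2\Pi\ge0$, $|Z|\le c|X|$, and $\Theta$ is bounded. Theorem \ref{Thm:char}(3) gives (1). Clearly (1) implies (2).

\emph{Step 2: terminal wealth is not identically zero.} Let $(h,u)$ be any a.e.\ equilibrium, so that \eqref{eq:cond} holds. Suppose that $X_T=0$ a.s. Let $t_1$ be the smallest time such that $X=0$ on $[t_1,T]$ a.s. Since $x_0\ne0$, we have $t_1>0$.

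At time $t_1$, the processes $Y$, $V$ and $p$ vanish. Hence \eqref{eq:datum} holds for the datum $(S_{t_1},1,1,S_{t_1})$. This datum is regular, because $\Delta=\sE$ and $\sR=I$. Apply Lemma \ref{Lem:local}(2) on a short interval $[t_0,t_1]$. As $X_{t_1}=0$ a.s., it gives $X_{t_0}=0$ a.s., and then $X=0$ on $[t_0,t_1]$. This contradicts the choice of $t_1$. So $\Omega_0:=\{X_T\ne0\}$ has positive probability.

\emph{Step 3: identification.} Fix $t\in\cT$. Divide $[t,T]$ into finitely many intervals of length at most $\delta_0$, where $\delta_0$ corresponds to a common $\Gamma$ on $[t,T]$.

The identities \eqref{eq:ansatz} hold for $(h,u)$ at time $T$. Suppose they hold at the right endpoint of one of the intervals $[t_0,t_1]$. Then $(h,u)$ and the candidate started from $X_{t_0}$ are both local solutions for $\mathsf d_{t_1}$. By Lemma \ref{Lem:local}(2), they agree on $\{X_{t_0}\ne0\}$, and this event equals $\{X_{t_1}\ne0\}$ a.s. On its complement, $X,Y,V,p$ vanish. In both cases \eqref{eq:ansatz} holds at $t_0$.

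By backward induction, $\Omega_0=\{X_t\ne0\}$ a.s., so $\Omega_0\in\cF_t$, and
\[
h=-\rho B,\qquad u=aBX\qquad\text{a.e.\ on }[t,T]\times\Omega_0.
\]
This holds for every $t\in\cT$. Since $\rho$ is continuous, $|\rho|\le\|h\|_\infty/\inf|B|$ on $\cT$. By \eqref{eq:PMV}, $P=S^2\Pi$ on $\cT\times\Omega_0$. The necessary condition $\Sigma\succeq0$ and the continuity of $\Pi$ then give $\Pi\ge0$ on $\cT$.

Lemma \ref{Lem:ODE} yields $\cT=[0,T]$, and $\Pi_0\ge0$ is \eqref{eq:budget}. Thus (2) implies (3). Finally, taking $t=0$ shows that $\p(\Omega_0)=1$, which proves uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:ctrl}]
Here $\tilde Q=0$, so $P=S^2$ and $\Sigma=\mathrm{diag}(S^2-\xi_2lh_j^2)$. Theorem \ref{Thm:char}(2) gives the first claim.

For $(h,u)=(-B,0)$, the processes $X,Y,V,p,\Psi$ are deterministic, and $Z,U,k,\psi,\Phi,\tilde B$ vanish. Hence $\Lambda^h$, $\Lambda^u$ and $\Theta$ vanish. By Theorem \ref{Thm:char}(2)--(3), the pair is an equilibrium exactly when $\Sigma\succeq0$ a.e.
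\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:twosided}]
On $\cT$, put $z=L/N^2-1$, so that $q=N(\hat\mu-zN)$ and $z_T=0$. By \eqref{eq:ODE} and \eqref{eq:ident},
\begin{equation}\label{eq:z}
-\dot z=|B|^2\Big[a^2(1+z)-\frac{\hat\xi\rho^2}{N^2}\Big]=|B|^2a^2\Big[1+z-\frac{(\mu_1-zNS)^2}{\xi_1}\Big].
\end{equation}
The right-hand side is a locally bounded multiple of $z$ plus $|B|^2a^2(1-\mu_1^2/\xi_1)$. Hence, for $t<T$, $z_t$ has the sign of $\xi_1-\mu_1^2$.

Let $\xi_1\le\mu_1^2$. Then $z\le0$ and $q\ge\hat\mu N$. By Lemma \ref{Lem:ODE},
\[
\frac\rho{1-\rho}=\frac{mq}{\hat\xi M}\ge\frac{\hat\mu^2}{\hat\xi}=\frac{\mu_1^2}{\xi_1},\qquad\text{so}\qquad\frac1{1+\xi_1/\mu_1^2}\le\rho<1\quad\text{on }\cT.
\]
If $\mathcal I\le1$, the upper bound gives $\Pi\ge0$. Lemma \ref{Lem:ODE} then shows that condition (3) of Theorem \ref{Thm:MV} holds. Conversely, that condition and the lower bound imply $\mathcal I\le(1+\xi_1/\mu_1^2)^2$.
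\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:horizon}]
In the variable $\tau=T-t$, the system \eqref{eq:ODE} does not depend on $T$, and $S=e^{A\tau}$. So if condition (3) of Theorem \ref{Thm:MV} holds for one horizon, it holds for all smaller ones. It holds for small $T$ by local existence. This defines $T^*$. If $A>0$, then $\mathcal I\le\xi_1|B|^2/(2A)$, and (1) follows from Corollary \ref{Cor:twosided}.

For (2), Corollary \ref{Cor:twosided} covers the case $A=0$ and $\xi_1\le\mu_1^2$, since then $\mathcal I=\xi_1|B|^2T$. Let $\xi_1>\mu_1^2$, and suppose that $T^*=\infty$. The regular solution then exists for all $\tau\ge0$, with $\int_0^\infty\hat\xi\rho^2|B|^2d\tau\le1$. By \eqref{eq:z}, $z>0$ for $\tau>0$. The inequalities $w>0$ and $M\le N$ give
\begin{equation}\label{eq:zbound}
0<zNS<\mu_1+\frac{\xi_1}{mS},\qquad\tau>0.
\end{equation}

Suppose first that $A>0$. By Lemma \ref{Lem:ODE}, $m\ge N-M$ is bounded away from zero for $\tau\ge1$. So \eqref{eq:zbound} shows that $z\to0$, and that $|\mu_1-zNS|\le\mu_1$ for large $\tau$. By \eqref{eq:z}, the positive function $z$ is then eventually increasing in $\tau$. This is a contradiction.

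Suppose now that $A=0$. Then $m\ge\mu_1$ and $\rho\in L^2(0,\infty)$. Since
\[
\frac{dN}{d\tau}=|B|^2(1-\rho)^2\frac{mN}M\ge|B|^2\mu_1\Big(\frac12-\rho^2\Big),
\]
we have $N\to\infty$, and \eqref{eq:zbound} gives $z\to0$. By \eqref{eq:z}, $dz/d\tau\ge-|B|^2\xi_1\rho^2/N^2$. Integrating over $[\tau,\infty)$ and using the monotonicity of $N$, we get $zN^2\le1$. Hence $q\ge\mu_1N-1$. For large $\tau$, it follows that
\[
\frac\rho{1-\rho}=\frac{mq}{\xi_1M}\ge\frac{\mu_1(\mu_1N-1)}{\xi_1N}\ge\frac{\mu_1^2}{2\xi_1}.
\]
This contradicts $\rho\in L^2(0,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ahs03}
E.~W. Anderson, L.~P. Hansen, and T.~J. Sargent.
\newblock A quartet of semigroups for model specification, robustness, prices of risk, and model detection.
\newblock {\em Journal of the European Economic Association}, 1(1):68--123, 2003.

\bibitem{bmz14}
T.~Bj\"ork, A.~Murgoci, and X.~Y. Zhou.
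\newblock Mean--variance portfolio optimization with state-dependent risk aversion.
\newblock {\em Mathematical Finance}, 24(1):1--24, 2014.

\bibitem{bdl11}
R.~Buckdahn, B.~Djehiche, and J.~Li.
\newblock A general stochastic maximum principle for SDEs of mean-field type.
\newblock {\em Applied Mathematics \& Optimization}, 64:197--216, 2011.

\bibitem{delarue02}
F.~Delarue.
\newblock On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case.
\newblock {\em Stochastic Processes and their Applications}, 99:209--286, 2002.

\bibitem{dl26}
F.~Delarue and P.~Lavigne.
\newblock Robust mean field control: stochastic maximum principle and variational mean field games.
\newblock arXiv:2604.21641, 2026.

\bibitem{fdr11}
C.~Frei and G.~dos Reis.
\newblock A financial market with interacting investors: does an equilibrium exist?
\newblock {\em Mathematics and Financial Economics}, 4:161--182, 2011.

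\bibitem{hama}
Y.~Hamaguchi.
\newblock Small-time solvability of a flow of forward-backward stochastic differential equations.
\newblock arXiv:1902.11178, 2019.

\bibitem{hpw21}
B.~Han, C.~S. Pun, and H.~Y. Wong.
\newblock Robust state-dependent mean--variance portfolio selection: a closed-loop approach.
\newblock {\em Finance and Stochastics}, 25:529--561, 2021.

\bibitem{hpw22}
B.~Han, C.~S. Pun, and H.~Y. Wong.
\newblock Robust time-inconsistent stochastic linear-quadratic control with drift disturbance.
\newblock {\em Applied Mathematics \& Optimization}, 86(1):1--40, 2022.

\bibitem{hpw}
B.~Han, C.~S. Pun, and H.~Y. Wong.
\newblock Robust time-inconsistent linear-quadratic stochastic controls: a stochastic differential game approach.
\newblock arXiv:2306.16982, 2023. Version dated April 27, 2025.

\bibitem{hjz12}
Y.~Hu, H.~Jin, and X.~Y. Zhou.
\newblock Time-inconsistent stochastic linear--quadratic control.
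\newblock {\em SIAM Journal on Control and Optimization}, 50(3):1548--1572, 2012.

\bibitem{hjz17}
Y.~Hu, H.~Jin, and X.~Y. Zhou.
\newblock Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium.
\newblock {\em SIAM Journal on Control and Optimization}, 55(2):1261--1279, 2017.

\bibitem{li2023}
M.~Li, S.~Qian, and C.~Zhou.
\newblock Robust equilibrium strategy for mean-variance portfolio selection.
\newblock arXiv:2305.07166, 2023.

\bibitem{m04}
P.~J. Maenhout.
\newblock Robust portfolio rules and asset pricing.
\newblock {\em Review of Financial Studies}, 17(4):951--983, 2004.

\bibitem{p18}
C.~S. Pun.
\newblock Robust time-inconsistent stochastic control problems.
\newblock {\em Automatica}, 94:249--257, 2018.

\bibitem{Strotz1955}
R.~H. Strotz.
\newblock Myopia and inconsistency in dynamic utility maximization.
\newblock {\em The Review of Economic Studies}, 23(3):165--180, 1955.

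\bibitem{tev08}
R.~Tevzadze.
\newblock Solvability of backward stochastic differential equations with quadratic growth.
\newblock {\em Stochastic Processes and their Applications}, 118:503--515, 2008.

\bibitem{wang18}
T.~Wang.
\newblock Characterizations of equilibrium controls in time inconsistent mean-field stochastic linear quadratic problems. I.
\newblock arXiv:1802.01080, 2018.

\bibitem{wang2020}
T.~Wang.
\newblock Equilibrium controls in time inconsistent stochastic linear quadratic problems.
\newblock {\em Applied Mathematics \& Optimization}, 81(2):591--619, 2020.

\bibitem{zhang}
J.~Zhang.
\newblock {\em Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}.
\newblock Springer, New York, 2017.

\end{thebibliography}

\end{document}
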